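# The best constant in the minimum risk threshold for signals that are piecewise smooth on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For wavelet coefficients of a piecewise polynomial on an interval, the minimum risk soft threshold is asymptotically the universal threshold $\sqrt{2\log N}\sigma$. This paper determines how much of that behavior can be kept in dimension $d\ge2$. We observe, in white Gaussian noise, the first $N$ coefficients of a signal in a fixed orthonormal basis, which is arbitrary apart from a first order Jackson inequality. For the indicator of almost every simplex, the ratio of the two thresholds has lower limit at most $\sqrt{c_d}$, where
$$c_d=\frac{d+1}{2d}\quad(d\text{ odd}),\qquad c_d=\frac{\sqrt{9+16/d}-1}{4}\quad(d\text{ even}).$$
We construct a basis in which this lower limit is at least $\sqrt{c_d}$ for all piecewise polynomials on polytopes. For Lipschitz $\alpha$ pieces on polytopes, $c_d$ is replaced by $\min\{c_d,\,2\alpha/(2\alpha+d)\}$, and the same basis is optimal for every $\alpha$.

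**Keywords:** thresholding, risk, orthonormal basis, polytope, curvelet, uncertainty principle.

**AMS(MOS) Classification:** 41A46, 42C40, 62G08.

## 1 Introduction

Thresholding removes noise well when few coefficients carry the signal. The fewer they are, the higher the threshold can be set. Jansen and Bultheel [9] quantified this for wavelets on an interval. For piecewise polynomials, the minimum risk threshold behaves like $\sqrt{2\log N}\sigma$. For piecewise Lipschitz $\alpha$ signals, their analysis guarantees the fraction $\sqrt{2\alpha/(2\alpha+1)}$ of this value.

Their argument uses that a singularity meets only $O(\log N)$ wavelets. An edge in an image meets about $\sqrt N$ of them. One may hope that this is a defect of wavelets, and that a better basis restores the result, at least for straight edges. We show that no basis of adequate resolution does so, and we find the best that can be achieved.

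Let $(\psi_i)_{i\ge1}$ be an orthonormal basis of the real space $L^2([0,1]^d)$. As in [9, Section 5.3], the noise-free coefficients are exact projections of the signal $f$:
$$w_i=v_i+\sigma Z_i,\qquad v_i=\sqrt N\langle f,\psi_i\rangle,\qquad i=1,\dots,N. \tag{1}$$
The $Z_i$ are independent standard normal variables, and $N$ runs through the powers of two. The basis does not depend on $N$. We only require that its first $N$ elements resolve smooth functions as well as $N$ pixels do (Definition 1). For $f\ne0$, with minimum risk threshold $\lambda_N^*$, we study
$$c(f)=\liminf_{N\to\infty}\frac{\lambda_N^{*2}}{2\sigma^2\log N}.$$
Our main result is that, for $d\geq2$ and signals with Lipschitz $\alpha$ pieces on finitely many polytopes,
$$\max_{\text{bases}}\ \min_f\ c(f)=\min\Big\{c_d,\ \frac{2\alpha}{2\alpha+d}\Big\}. \tag{2}$$
For polynomial pieces the value is $c_d$. Substituting $d=1$ returns the two constants of [9]. For images, $c_2=(\sqrt{17}-1)/4\approx0.781$, whereas counting wavelets along an edge gives $1/2$.

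Section 2 relates $c(f)$ to sparsity and shows that it is also the decay exponent of the minimum risk. Section 3 proves that thin prisms of complementary dimensions cannot be sparse in the same basis. Section 4 deduces the bound for all bases. Section 5 constructs an optimal basis, and Section 6 treats polynomial and smooth pieces.

The closest earlier work concerns approximation. In the plane, curvelets give squared $m$-term error $O(m^{-2}\log^3m)$ for $C^2$ images with piecewise $C^2$ edges [2]. Schäfer [13] obtained faster rates for a smooth function cut off by one half-plane, using the frames of [8]. Those are the frames from which we start. The classical lower bounds for arbitrary bases embed large hypercubes in the signal class [4, 10], and a family with finitely many parameters has no room for these. Other lower bounds for $m$-term approximation are in [11, 14]. We know of no earlier determination of the best threshold constant for $d\ge2$.

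## 2 Risk function and sparsity

### 2.1 Definitions

Soft thresholding maps $w$ to $w_\lambda=\operatorname{sign}(w)(|w|-\lambda)_+$. One coefficient has risk $r(v,\lambda)=\mathrm E(w_\lambda-v)^2$, and $\lambda_N^*$ minimizes
$$\mathcal R_N(\lambda)=\frac1N\sum_{i\le N}r(v_i,\lambda).$$
Let $P_N$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_N$.

**Definition 1** *The basis is admissible if there is a constant $C$ such that*
$$\|g-P_Ng\|_2\le CN^{-1/d}\|\nabla g\|_2\qquad\text{for all }N\text{ and all }g\in C_c^\infty((0,1)^d). \tag{3}$$

The Haar basis, the usual wavelet bases and the trigonometric basis are admissible in their natural order. No localization or multiresolution structure is required. Some condition on the order is needed, since otherwise one could fill nearly all of the first $N$ places with extremely fine wavelets. The threshold would then be high only because the signal had been discarded.

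For a sequence $\theta$, put
$$S_N(\theta)=\sum_{i\le N}\min(N\theta_i^2,1).$$
The function $\sqrt{S_N}$ is subadditive, $S_N(t\theta)\le\max(1,t^2)S_N(\theta)$, and
$$S_N(\theta)\le N^{q/2}\sum_i|\theta_i|^q,\qquad 0<q\le2. \tag{4}$$
We write $S_N(f)$ when $\theta_i=\langle f,\psi_i\rangle$, and define
$$\rho(f)=\limsup_{N\to\infty}\frac{\log S_N(f)}{\log N}.$$
Rescaling $f$ does not change $\rho(f)$, so we take $\sigma=1$ in all proofs. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$ and of the scales and directions involved.

### 2.2 The threshold and the number of large coefficients

The next lemma builds on the derivative formulas of [9]. Uniqueness of the minimizer is known [12], and we include the short argument.

**Lemma 1** *Let $f\neq0$. For large $N$, the minimizer $\lambda^*_N$ exists and is unique, and*
$$\#\{i\le N:|v_i|\ge\lambda+1\}\le4Ne^{-\lambda^2/2}\qquad\text{if }1\le\lambda\le\lambda_N^*. \tag{5}$$
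*Moreover,*
$$c(f)=1-\rho(f)=-\limsup_{N\to\infty}\frac{\log\mathcal R_N(\lambda_N^*)}{\log N}.$$

**Proof:** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By [9, Lemmas 3 and 5], $\partial r/\partial\lambda=G(v,\lambda)-D(\lambda)$, where
$$G(v,\lambda)=\int_0^{|v|}2u[\phi(\lambda+u)+\phi(\lambda-u)]\,du,\qquad D(\lambda)=4\phi(\lambda)\int_0^\infty te^{-\lambda t-t^2/2}dt.$$
The ratio $G/\phi(\lambda)=\int_0^{|v|}4u\cosh(\lambda u)e^{-u^2/2}du$ is nondecreasing in $\lambda$, while $D/\phi$ decreases strictly to zero. Also $\mathcal R_N'(0)<0$. Hence $\mathcal R_N'$ changes sign exactly once, as soon as some $v_i\ne0$.

For $\lambda\le\lambda_N^*$ we thus have $\sum_iG(v_i,\lambda)\le ND(\lambda)\le 2Ne^{-\lambda^2/2}$. Since $G(v,\lambda)\ge1/2$ when $|v|\ge\lambda+1\ge2$, this gives (5).

Next, $G(v,\lambda)\le2(1+\lambda)\min(v^2,1)$, so $ND(\lambda_N^*)\le2(1+\lambda_N^*)S_N(f)$. As $D(\lambda)\sim4\phi(\lambda)/\lambda^2$, we obtain $c(f)\ge1-\rho(f)$.

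The reverse inequality is trivial if $c(f)=0$. Otherwise take $0<c<c(f)$ and put $t_M=(1+\sqrt{2c\log M})/\sqrt M$. For large $M$, (5) shows that at most $4M^{1-c}$ indices $i\le M$ have $|\theta_i|\ge t_M$. Grouping the coefficients according to $t_{2M}\le|\theta_i|<t_M$ gives
$$S_N(f)\le4N^{1-c}+N\sum_{M=N,2N,\dots}4(2M)^{1-c}t_M^2\lesssim N^{1-c}\log N.$$
So $\rho(f)\le1-c$.

The last identity follows from
$$\Phi(-1)S_N(f)\le N\mathcal R_N(\lambda_N^*)\le(2\log N+1)(1+S_N(f)).$$
The right inequality is the oracle inequality of Donoho and Johnstone [6]. For the left one, if $v\ge0$ and $Z\le-1$, then $|w_\lambda-v|\ge\min(v,1)$ for every $\lambda$. □

## 3 Two families that cannot both be sparse

A family $(e_x)$ has *Bessel bound* $C$ if $\sum_x\langle g,e_x\rangle^2\le C\|g\|^2$ for all $g$. Equivalently, $\|\sum a_xe_x\|^2\le C\sum a_x^2$ for all coefficients $a_x$.

The first lemma is in the spirit of the coherence bound of Donoho and Huo [5]. That bound concerns one vector in two bases, whereas we need two families in one unknown basis.

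**Lemma 2** *Let $(e_x)$ and $(e'_y)$ be families of at most $M$ vectors, each with Bessel bound $1$. Suppose that $\Gamma_{xy}=\langle e_x,e'_y\rangle$ satisfies $|\Gamma_{xy}|\le\mu$ and $\sum\Gamma_{xy}^2\ge\kappa M$. Suppose also that every $e_x$ is within $\kappa/4$ of a combination of $m$ elements of an orthonormal system $(\psi_i)$, and every $e'_y$ is within $\kappa/4$ of a combination of $m'$ elements. Then*
$$mm'\ge\frac{\kappa^2}{4\mu^2}.$$

**Proof:** Let $\tilde e_x$ and $\tilde e'_y$ be the projections onto the spans of the chosen elements. The matrix $\Gamma$ has operator norm at most $1$. So, for any vectors $a_x,b_y$,
$$\Big|\sum\Gamma_{xy}\langle a_x,b_y\rangle\Big|\le\Big(\sum\|a_x\|^2\sum\|b_y\|^2\Big)^{1/2}.$$
Apply this to the last two terms of
$$\Gamma_{xy}=\langle\tilde e_x,\tilde e'_y\rangle+\langle e_x-\tilde e_x,e'_y\rangle+\langle\tilde e_x,e'_y-\tilde e'_y\rangle .$$
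We find $\sum\Gamma_{xy}\langle\tilde e_x,\tilde e'_y\rangle\ge\kappa M/2$.

Let $X_i$ and $Y_i$ be the sets of $x$ and $y$ for which $\psi_i$ was chosen. The Bessel bounds and the Cauchy–Schwarz inequality give
$$\frac{\kappa M}2\le\mu\sum_i\sum_{x\in X_i}|\langle e_x,\psi_i\rangle|\sum_{y\in Y_i}|\langle e'_y,\psi_i\rangle|\le\mu\sum_i\sqrt{\#X_i\,\#Y_i}\le\mu M\sqrt{mm'}.\qquad\square$$

Now fix $k,l\ge0$ with $k+l=d-1$, and write points as $(y,z,t)\in\mathbb R^k\times\mathbb R^l\times\mathbb R$. Put $h=\sum_{i=0}^d(-1)^i\binom di1_{[i,i+1)}$. For a large integer $n$, define
$$
\begin{aligned}
e_{p,u,\tau}&=n^{(d-k)/2}\,1_{[0,1)^k}(y)\,1_{[0,1)^l}(nz-u)\,h(nt-p\cdot y-\tau),\\
e'_{p',u',\tau'}&=n^{(d-l)/2}\,1_{[0,1)^k}(ny-u')\,1_{[0,1)^l}(z)\,h(nt-p'\cdot z-\tau').
\end{aligned}\tag{6}
$$
All parameters have integer entries. The entries of $u,u'$ lie in $[0,n)$, and $|\tau|,|\tau'|\le n$. The slopes satisfy $|p|_1,|p'|_1\le s_0n$, where $s_0\in(0,1/8)$ is a small constant depending on $d$.

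Each family has $\asymp n^d$ members. Those of the first live on prisms that are long in $k$ directions and have width about $1/n$ in the others. Those of the second are long in $l$ directions.

**Lemma 3** *There are $\delta,\varepsilon>0$, depending only on $d$, such that the following holds for large $n$ and every orthonormal system in $L^2(\mathbb R^d)$. Suppose that all but $\delta n^d$ of the functions $e$ are within $\varepsilon$ of an $m$-term combination, and all but $\delta n^d$ of the functions $e'$ are within $\varepsilon$ of an $m'$-term combination. Then $mm'\gtrsim n^{d-1}$.*

**Proof:** We first bound the Bessel constants. Different $u$ give disjoint supports, so fix $u$. Put $A_p(s)=\sum_\tau a_{p\tau}e^{-2\pi is\tau}$. Plancherel's theorem in $t$ gives
$$\Big\|\sum_{p,\tau}a_{p\tau}e_{p,u,\tau}\Big\|^2=\int_{\mathbb R}|\hat h(s)|^2\int_{[0,1]^k}\Big|\sum_pA_p(s)e^{-2\pi is\,p\cdot y}\Big|^2dy\,ds.$$
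The inner integrand has period $1/|s|$ in each coordinate. Enlarging $[0,1]$ to a whole number of periods bounds the inner integral by $(1+1/|s|)^k\sum_p|A_p(s)|^2$. Since $|\hat h(s)|\lesssim\min(|s|^d,1/|s|)$, we have
$$|\hat h(s)|^2(1+1/|s|)^k\lesssim(1+s^2)^{-1}.$$
The $A_p$ have period one, so the total is $\lesssim\sum a_{p\tau}^2$. The second family is treated in the same way.

Next let $H(s)=\int h(t)h(t+s)\,dt$. The inner product of the two functions in (6) is $n^{-(d-1)/2}$ times the mean of
$$H(p\cdot y+\tau-p'\cdot z-\tau')$$
over a cube of side $1/n$ in $(y,z)$. In particular, it is $O(n^{-(d-1)/2})$.

The function $H$ is Lipschitz, vanishes outside $[-d-1,d+1]$, and has $|H(s)|=d+1-s>0$ on $[d,d+1)$. By continuity and periodicity, $\max_{j\in\mathbb Z}|H(s+j)|$ is bounded below by a positive constant. On the cube, the argument of $H$ varies by at most $2s_0$.

Therefore, if $s_0$ is small, each choice of $p,u,p',u'$ and $|\tau|\le n/2$ admits a $\tau'$ for which the inner product has modulus $\gtrsim n^{-(d-1)/2}$. There are $\asymp n^{2d-1}$ such choices. Thus the sum of all squared inner products is $\gtrsim n^d$.

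By the Bessel bounds, deleting the exceptional functions lowers this sum by $O(\delta n^d)$. For small $\delta$ it remains $\gtrsim n^d$. Divide both families by a constant and apply Lemma 2. □

## 4 The limit on the minimum risk threshold for piecewise polynomials

### 4.1 The exponents

Let $d\ge2$. Put $\rho_d=1-c_d$ and
$$\gamma_k(\rho)=\max\Big\{\rho d,\ \frac{\rho}{1-\rho}(d-k)\Big\},\qquad 0<\rho<1.$$

**Lemma 4** *We have $0<\rho_d\le(d-1)/(2d)$. For $k=\lfloor(d-1)/2\rfloor$ and $l=d-1-k$,*
$$\gamma_k(\rho_d)+\gamma_l(\rho_d)=d-1.$$

**Proof:** For odd $d$ we have $k=l$, and both entries of the maximum equal $(d-1)/2$.

For even $d$, the number $c_d$ solves $2dc^2+dc-(d+2)=0$. This says that
$$\rho_dd+\frac{\rho_d}{1-\rho_d}\Big(\frac d2+1\Big)=d-1. \tag{7}$$
The left side increases with $\rho_d$, and it would exceed $d-1$ at $(d-1)/(2d)$. So $\rho_dd<(d-1)/2$. It follows that the first term in (7) is $\gamma_{d/2}(\rho_d)$ and the second is $\gamma_{d/2-1}(\rho_d)$. □

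### 4.2 The asymptotic bound

**Theorem 1** *Let $d\ge2$ and let the basis be admissible. For almost every simplex $\Delta\subset(0,1)^d$, with respect to Lebesgue measure on its vertices,*
$$c(1_\Delta)\le c_d.$$

**Proof:** Fix $0<\rho<\rho_d$ and $A>0$. Let $\mathcal A$ be the relatively closed set of simplices with $S_N(1_\Delta)\le AN^\rho$ for all $N$. By Lemma 1 and a countable union, it is enough to prove that $\mathcal A$ has measure zero. Suppose it does not.

*Step 1: coordinates in which most simplices belong to $\mathcal A$.* Write $x=(x',x_d)$ and
$$O(b,\ell)=\{x:\ x_i\ge b_i\ (i<d),\ \ x_d\ge\ell\cdot x'+b_d\},\qquad(b,\ell)\in\mathbb R^d\times\mathbb R^{d-1}.$$
Parametrize simplices by their facet hyperplanes, which does not change the null sets. By Fubini's theorem, we can fix one hyperplane and the normals of $d-1$ others so that $\mathcal A$ has positive measure in the remaining $2d-1$ parameters. Take a point of density, and choose affine coordinates in which it is the standard simplex. The nearby simplices of this family are $O(b,\ell)\cap\{\sum x_i\le1\}$, with $(b,\ell)$ near zero.

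Let $Q$ be a large constant depending on $d$, and let $\delta_1>0$. For small $\eta$ with $1/\eta\in\mathbb N$, at most a fraction $\delta_1$ of the parameters in $[-Q\eta,Q\eta]^{2d-1}$ lie outside $\mathcal A$. Cut this box into $1/\eta$ equal slabs in the variable $b_d$. In one slab, say with center $b^0$, the fraction is again at most $\delta_1$.

Pass to the coordinates $x'/\eta$ and $(x_d-b^0)/\eta^2$. The slab becomes $[-Q,Q]^{2d-1}$, and its simplices are $O(b,\ell)\cap\Pi$ for a fixed half-space $\Pi$. For small $\eta$, the cube $[-Q,Q]^d$ lies in $\Pi$ and in the interior of the signal domain.

We keep these coordinates. After multiplication by a constant, the $\psi_i$ are again orthonormal. Condition (3) and the bounds on $S_N$ hold with other constants.

*Step 2: prisms are signed sums of these simplices.* By inclusion and exclusion, each function $n^{-(d-k)/2}e$ or $n^{-(d-l)/2}e'$ is a signed sum of boundedly many indicators of sets $O(b,\ell)$, with bounded parameters. Move all of them by one random volume preserving map
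$$\Sigma(x',x_d)=(x'+\xi,\ x_d+s\cdot x'+t),$$
where $(\xi,s,t)$ is uniform on $[0,1]^{2d-1}$. The parameters $(b',b_d,\ell)$ become
$$(b'+\xi,\ \ b_d+t-(\ell+s)\cdot\xi,\ \ \ell+s).$$
This point has density at most one. If $Q$ was chosen large enough, it lies in $[-Q,Q]^{2d-1}$, and the moved functions are supported in $[-Q,Q]^d$. Multiplication by $1_\Pi$ then leaves those functions unchanged and turns the sets $O(b,\ell)$ into simplices.

Call a moved function *good* if all its simplices belong to $\mathcal A$. The expected number of functions that are not good is at most $C_d\delta_1n^d$. Choose $\delta_1=\delta/C_d$, with $\delta$ from Lemma 3. Then for every $n$ there is a $\Sigma$ for which all but $\delta n^d$ functions are good.

*Step 3: good functions are sparse.* Let $e$ be a good function of the first family. Subadditivity gives $S_N(n^{-(d-k)/2}e)\lesssim N^\rho$. Keep the indices whose term in this sum equals one. There are $O(N^\rho)$ of them, and they approximate $P_Ne$ with squared error $O(n^{d-k}N^{\rho-1})$.

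The prisms have surface to volume ratio $O(n)$, so $\|e(\cdot+x)-e\|^2\lesssim n|x|$. Let $g$ be a mollification of $e$ at scale $N^{-1/d}$. For large $N$ it is compactly supported in the open domain, and
$$\|e-g\|^2+N^{-2/d}\|\nabla g\|^2\lesssim nN^{-1/d}.$$
By (3), $\|e-P_Ne\|^2\lesssim nN^{-1/d}$.

Take for $N$ the first power of two above $C\max\{n^d,n^{(d-k)/(1-\rho)}\}$, with $C$ large. The total error is then below $\varepsilon$, and the number of terms is $O(n^{\gamma_k(\rho)})$. In the same way, $O(n^{\gamma_l(\rho)})$ terms suffice for the second family.

Lemma 3, applied to the system $(\psi_i\circ\Sigma)$, now gives
$$\gamma_k(\rho)+\gamma_l(\rho)\ge d-1. \tag{8}$$
Both terms increase strictly with $\rho$, so this contradicts Lemma 4. □

### 4.3 Why does the parity of the dimension matter?

The two entries of $\gamma_k$ have a simple meaning. A detail of width $1/n$ on a $k$-dimensional face must be represented sparsely only once two things have happened. The first $N$ basis functions must resolve it, which needs $N\gtrsim n^d$. Its energy $n^{-(d-k)}$ must also exceed the tolerated error $N^{\rho-1}$.

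With only the second requirement, (8) would read $\rho\ge(d-1)/(2d)$ in every dimension. At that value of $\rho$, resolution is the later of the two events exactly when $k>(d-1)/2$. Such faces get a larger allowance of coefficients.

In odd dimension, the faces with $k=(d-1)/2$ are paired with themselves and get no extra allowance. In even dimension, every pair $k+l=d-1$ contains a face that does. The parity effect thus comes from the double role of $N$ in (1), where it fixes both the signal-to-noise ratio and the number of coefficients.

## 5 A basis that attains the bound

### 5.1 A tight frame

Fix $0<a\le1/2$. We use a periodic, $d$-dimensional version of the frames in [2, 8], with the rectangular translation grids of [1]. We identify $[0,1)^d$ with the torus.

Take a real $W_0\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}W_0(2^{-j}t)^2=1$ for $t>0$. At each scale $n=1,2,4,\dots$ put $B=n^a$. Choose a maximal $B/(10n)$-separated set of directions $\omega$, identifying $\omega$ and $-\omega$. Choose smooth even real functions $\chi_\omega$ on the sphere such that $\sum\chi_\omega^2=1$, each is supported within $B/(5n)$ of $\pm\omega$, and derivatives of order $j$ are $O((n/B)^j)$. Set
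$$W(\xi)=W_0(|\xi|/n)\,\chi_\omega(\xi/|\xi|).$$

Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\omega$. The function $W$ is supported where $n/4\le|\xi\cdot\omega|\le2n$ and $|\xi^\perp|\le B$. As a function of $(\xi\cdot\omega/n,\ \xi^\perp/B)$, it has uniformly bounded derivatives of each order. We call any function with these two properties a *window*.

Suppose that $\omega_d$ is the coordinate of $\omega$ of largest modulus; otherwise permute the coordinates. Two points of the support with the same $\xi_d$ are at distance $O(B)$. Hence there are integers $B'\asymp B$ and $n'=4n+1$ such that the integer points of the support are distinct modulo $B'\mathbb Z^{d-1}\times n'\mathbb Z$. Put
$$\Lambda=\tfrac1{B'}\mathbb Z^{d-1}\times\tfrac1{n'}\mathbb Z,\qquad V=n'B'^{\,d-1}\asymp nB^{d-1}.$$
Let $K$ be the inverse Fourier transform of $W$. For $x\in\Lambda/\mathbb Z^d$, define the real function
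$$\varphi_{n,\omega,x}(y)=V^{-1/2}\sum_{\xi\in\mathbb Z^d}W(\xi)e^{2\pi i\xi\cdot(y-x)}=V^{-1/2}\sum_{z\in\mathbb Z^d}K(x+z-y).$$
Discrete Fourier orthogonality gives $\sum_x\langle f,\varphi_{n,\omega,x}\rangle^2=\sum_\xi|W(\xi)\hat f(\xi)|^2$. So these functions, together with the constant $1$, form a Parseval frame.

We add one zero function at each scale, and list the frame as $(\varphi_i)$ by increasing scale. Scale $n$ has $\asymp n^d$ elements, so $\varphi_i$ has scale $\asymp i^{1/d}$. The map $Tf=(\langle f,\varphi_i\rangle)_i$ is an isometry into $\ell^2$.

Put $\|x\|_\omega=n|x\cdot\omega|+B|x|$ and $\Xi(x)=(1+\|x\|_\omega)^{-M}$, where $M$ is as large as needed. The kernel of any window satisfies $|K|\lesssim V\Xi$. In particular,
$$\|\varphi_{n,\omega,x}\|_1\lesssim V^{-1/2}. \tag{9}$$
The lattice $\Lambda$ is uniformly separated in the norm $\|\cdot\|_\omega$. So if $Mq>d$ and $\nu$ is a positive measure on a set of bounded $\|\cdot\|_\omega$-diameter, then
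$$\sum_{x\in\Lambda}(\Xi*\nu)(x)^q\lesssim\nu(\mathbb R^d)^q. \tag{10}$$
We use (10) with $q\le1$. Then $t\mapsto t^q$ is subadditive, so the sum over all of $\Lambda$ also accounts for the periodization.

### 5.2 Intermediate results for the frame coefficients

For $0\le k\le d-1$, define
$$\mu_k=ak+(1-a)(d-1-k)=(1-2a)(d-k)+a(d+1)-1. \tag{11}$$
Roughly, a $k$-dimensional face produces $n^{\mu_k}$ coefficients at scale $n$. To prove this we apply the divergence theorem along chains of faces, as is customary for Fourier transforms of polytopes [3].

**Lemma 5** *Let $P\subset[0,1]^d$ be a convex polytope. Its frame coefficients $\beta_i=\langle1_P,\varphi_i\rangle$ at scale $n$ can be written as $\beta_i=\sum_{k=0}^{d-1}\beta_i^{(k)}$, where for every $0<q<1$,*
$$\sum_i|\beta_i^{(k)}|^q\lesssim n^{\mu_k-q(\mu_k+d-k)/2}. \tag{12}$$

**Proof:** We may ignore the finitely many scales with $8B>n$. Fix $\omega$. For a face $F$, let $\vartheta(F)$ be the length of the projection of $\omega$ onto the direction space of $F$. Thus $\vartheta(P)=1$, and $\vartheta=0$ at a vertex.

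Suppose $\vartheta(F)\ge8B/n$, and let $u$ be the unit vector along that projection. On the support of a window,
$$|u\cdot\xi|\ge n\vartheta(F)/4-B\ge n\vartheta(F)/8.$$
Multiplying a window by $n\vartheta(F)/(2\pi i\,u\cdot\xi)$ therefore gives another window. Its kernel $\tilde K$ satisfies $K=(n\vartheta(F))^{-1}\partial_u\tilde K$. By the divergence theorem,
$$\int_FK(x-y)\,dy=-\frac1{n\vartheta(F)}\sum_{F'}(u\cdot\nu_{F'})\int_{F'}\tilde K(x-y)\,dy,$$
where $F'$ runs through the facets of $F$, with outer normals $\nu_{F'}$.

Start with $P$ and repeat this until a face with $\vartheta<8B/n$ is reached. We get one term for each resulting chain $P=F_d\supset\dots\supset F_k$. Let $\beta^{(k)}$ collect the chains that stop in dimension $k$. The polytope has finitely many chains, so it suffices to treat one. Before periodization, its term is bounded by a constant times
$$V^{1/2}n^{-(d-k)}\prod_{j=k+1}^{d-1}\vartheta(F_j)^{-1}\int_{F_k}\Xi(x-y)\,dy.$$

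On the direction space of $F_k$ we have $\|y\|_\omega\le9B|y|$. So $F_k$ splits into $O(B^k)$ pieces, each of measure $O(B^{-k})$ and of bounded $\|\cdot\|_\omega$-diameter. By (10), the sum over $x$ of the $q$th powers is
$$\lesssim B^k\Big(V^{1/2}n^{-(d-k)}B^{-k}\prod_{j=k+1}^{d-1}\vartheta(F_j)^{-1}\Big)^q. \tag{13}$$

Now count the directions for which this chain occurs with $t_j/2<\vartheta(F_j)\le t_j$ for $k<j<d$. Here the $t_j\in[8B/n,1]$ are powers of two. In orthonormal coordinates adapted to the chain, the first $k$ coordinates of such an $\omega$ are $O(B/n)$, and the $j$th is $O(t_j)$.

The caps of radius $B/(20n)$ around these directions are disjoint. The cones joining them to the origin each have volume $\asymp(B/n)^{d-1}$, and they lie in a box of volume $O((B/n)^k\prod t_j)$. So the number of directions is $O((n/B)^{d-1-k}\prod t_j)$.

Multiplying by (13) gives the right side of (12) times $\prod t_j^{1-q}$. The sum over the $t_j$ converges because $q<1$. □

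**Lemma 6** *Let $\varphi$ be a frame element at scale $n$. Let $g$ be a trigonometric polynomial with $\|g\|_\infty\le1$ and frequencies $|\xi|\le L\le n/8$. For every $0<q\le1$,*
$$\sum_i|\langle g\varphi,\varphi_i\rangle|^q\lesssim(1+L/B)^d.$$

**Proof:** Put $\kappa=1+L/B$ and let $\varphi=\varphi_{n,\omega,x_0}$. The frequencies of $g\varphi$ meet only windows of comparable scale whose direction $\omega'$ is within $O(\kappa B/n)$ of $\pm\omega$. There are $O(\kappa^{d-1})$ of these.

Fix one, with envelope $\Xi'$. Before periodization, its coefficients are $\lesssim V\int\Xi(y-x_0)\Xi'(x-y)\,dy$. Tile $\mathbb R^d$ by boxes of side $1/n$ along $\omega$ and $1/B$ in the other directions. Index them by $z\in\mathbb Z^d$, so that $\Xi(y-x_0)\lesssim(1+|z|)^{-M}$ on box $z$.

Each box has diameter $O(1/B)$ and width $O(\kappa/n)$ along $\omega'$. It therefore splits into $O(\kappa)$ pieces of bounded $\|\cdot\|_{\omega'}$-diameter and volume $O(1/V)$. By (10), this window contributes $\lesssim\kappa\sum_z(1+|z|)^{-Mq}\lesssim\kappa$. □

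### 5.3 From the frame to an orthonormal basis

The frame is redundant, while model (1) needs a basis. We remove the redundancy by the shift familiar from Hilbert's hotel, carried out at widely separated scales.

**Lemma 7** *There is an admissible orthonormal basis $(\psi_i)$ such that, for every bounded $f$ and every $0<q\le1$,*
$$\sum_i|\langle f,\psi_i\rangle-\langle f,\varphi_i\rangle|^q<\infty.$$

**Proof:** The orthogonal complement of the range of $T$ is the closed span of the columns of $I-TT^*$. These columns have finite support. The complement has infinite dimension because of the zero frame elements. By the Gram–Schmidt process, it has an orthonormal basis $z_1,z_2,\dots$ of finitely supported sequences.

The squared norms of the $\asymp n^d$ frame elements at scale $n$ add up to $\sum_\xi W_0(|\xi|/n)^2\asymp n^d$. So each large scale contains an element of norm $\gtrsim1$.

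We choose recursively scales $n_s$ and normalized elements $g_s$ of this kind, and we put
$$u_{2s-1}=z_s,\qquad u_{2s}=Tg_s.$$
The sequence $u_s$ has finite support and is known before $n_s$ is chosen. We take $n_s\ge4n_{s-1}$ so large that $u_s$ vanishes beyond position $\log_2n_s$.

The $g_s$ have disjoint frequency supports, so they are orthonormal. Let $\mathcal G$ be their closed span. The $u_s$ form an orthonormal basis of the orthogonal complement of $T(\mathcal G^\perp)$. Hence
$$Uf=Tf+\sum_s\langle f,g_s\rangle(u_s-Tg_s) \tag{14}$$
is a unitary map onto $\ell^2$. Define the basis by $\langle f,\psi_i\rangle=(Uf)_i$.

By (9), $|\langle f,g_s\rangle|\lesssim\|f\|_\infty n_s^{-1/2}$. Lemma 6 with $g=1$ gives $\|Tg_s\|_q^q\lesssim1$. Also $\|u_s\|_q^q\le\log_2n_s$. Thus
$$\|Uf-Tf\|_q^q\lesssim\sum_sn_s^{-q/2}(1+\log_2 n_s)<\infty.$$

It remains to check (3). By Poincaré's inequality we may assume that $N$ is large. All $\varphi_i$ with $i>N$ have their frequencies in a region $|\xi|\ge C^{-1}N^{1/d}$. For suitable $C$, so has every $g_s$ for which $u_s$ or $Tg_s$ has a nonzero entry beyond position $N$. Let $g^{\rm high}$ be the part of $g$ with frequencies in that region. Estimating the three parts of (14) separately gives
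$$\|g-P_Ng\|\le3\|g^{\rm high}\|\lesssim N^{-1/d}\|\nabla g\|.\qquad\square$$

### 5.4 The asymptotic behavior

From now on we take
$$a=\tfrac12\quad(d\text{ odd}),\qquad a=\rho_dd-\tfrac d2+1\quad(d\text{ even}),$$
and we call the basis of Lemma 7 $\Psi_d$.

**Lemma 8** *We have $0<a\le1/2$. For a convex polytope, the frame coefficients at any one scale $n$ satisfy*
$$\sum_i\min(N\beta_i^2,1)\lesssim N^{\rho_d+\epsilon}\qquad\text{if }n\lesssim N^{1/d},\ \epsilon>0, \tag{15}$$
$$\sum_i|\beta_i|^{2\rho}\lesssim B^{d(1-\rho)}\qquad\text{if }\rho_d\le\rho\le1. \tag{16}$$

**Proof:** Put $t=\rho_d/(1-\rho_d)$. We claim that $\mu_k\le\gamma_k(\rho_d)$ for all $k$, and that $1-2a\le t$. For odd $d$ this is immediate, since $\mu_k=(d-1)/2=\rho_dd$.

Let $d$ be even. By (7) and (11),
$$\mu_{d/2}=\tfrac d2-1+a=\rho_dd,\qquad\mu_{d/2-1}=\tfrac d2-a=t\big(\tfrac d2+1\big).$$
Lemma 4 gives $\rho_dd\le(d-1)/2$ and $t\le(d-1)/(d+1)$. Hence $1/(d+1)\le a\le1/2$. By (11), $\mu_k$ is then nonincreasing in $k$, while $\mu_k/(d-k)$ is nondecreasing and at least $1-2a$. So $\mu_k\le\rho_dd$ for $k\ge d/2$, and $1-2a\le\mu_k/(d-k)\le t$ for $k<d/2$. This proves the claim.

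For (15), apply (4) and (12) to each $\beta^{(k)}$. If $\mu_k\le\rho_dd$, a small $q$ gives the bound $N^{q/2}n^{\mu_k}\lesssim N^{\rho_d+q/2}$. If $\mu_k\le t(d-k)$, take $q=2\rho_d<1$, for which the exponent in (12) is at most zero.

For (16), note that $\mu_k-ad\le(1-2a)(d-k)\le t(d-k)$. So (12) with $q=2\rho_d$ gives the case $\rho=\rho_d$. The case $\rho=1$ is Bessel's inequality, and Hölder's inequality gives the rest. □

**Theorem 2** *In the basis $\Psi_d$, every convex polytope $P\subset[0,1]^d$ with nonempty interior has $c(1_P)\ge c_d$. If $d=2$ or $d$ is odd, and $P\subset(0,1)^d$, then*
$$\lambda_N^*\sim\sqrt{c_d}\,\sqrt{2\log N}\,\sigma .$$

**Proof:** The first $N$ frame elements involve $O(\log N)$ scales, all $\lesssim N^{1/d}$. By (15), (4) and Lemma 7, $\rho(1_P)\le\rho_d$. Lemma 1 gives the first statement.

For the second, we find many large coefficients for every large $N$. The exponent in (12) is linear in $k$, with slope $a>0$ when $q=1$. For a fixed $q<1$ close to one, it is therefore largest at $k=d-1$. Together with (9), this gives at scale $n$
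$$\sum_i|\beta_i|^q\lesssim B^{d-1}V^{-q/2},\qquad|\beta_i|\lesssim V^{-1/2}. \tag{17}$$
In particular, the energy $\mathcal E_n=\sum_i\beta_i^2$ at scale $n$ is $O(1/n)$. On the other hand, for small $x$,
$$|x|\lesssim\|1_P(\cdot+x)-1_P\|^2\lesssim\sum_n\min(1,n|x|)^2\,\mathcal E_n.$$
The scales with $n|x|\notin[1/C,C]$ contribute $O(|x|/C)$. So some scale $n\asymp1/|x|$ has $\mathcal E_n\gtrsim1/n$.

Choose such a scale with $n\asymp N^{1/d}$, small enough that all its elements are among the first $N$. By (17), the coefficients below $\eta V^{-1/2}$ carry energy $O(\eta^{2-q}/n)$. For a small fixed $\eta$, the others carry energy $\gtrsim1/n$. Their number is therefore $\gtrsim V/n\asymp n^{a(d-1)}$.

For $d=2$ and for odd $d$, we have $a(d-1)=\rho_dd$, so this number is $\gtrsim N^{\rho_d}$. Also $\sqrt{N/V}$ grows like a positive power of $N$. By Lemma 7, passing to $\Psi_d$ changes only $N^{o(1)}$ coefficients by more than $N^{-1/2}$. Thus $\gtrsim N^{\rho_d}$ of the $|v_i|$ exceed a fixed positive power of $N$. By (5), $\lambda_N^*<\sqrt{2c\log N}$ for every $c>c_d$ and all large $N$. □

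## 6 Beyond the piecewise constant case

Let $C^\alpha$ be the Banach space of functions on $\mathbb R^d$ whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded, those of the highest order being Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$.

**Definition 2** *A signal is piecewise Lipschitz $\alpha$ on polytopes if it is a finite sum of terms $g1_P$, with $g\in C^\alpha$ and $P\subset[0,1]^d$ a convex polytope. It is piecewise polynomial on polytopes if it is such a sum with polynomials $g$.*

### 6.1 What does the optimal basis guarantee?

**Lemma 9** *In the basis $\Psi_d$, every nonzero signal that is piecewise Lipschitz $\alpha$ on polytopes has*
$$\rho(f)\le\rho:=\max\Big\{\rho_d,\ \frac d{2\alpha+d}\Big\}.$$

**Proof:** By subadditivity and Lemma 7, it suffices to bound $S_N(T(g1_P))$, where $P$ has diameter at most $1/4$. After a smooth cutoff away from $P$, we may take $g$ periodic. Jackson's theorem gives
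$$g=\sum_{L=1,2,4,\dots}g_L,\qquad\|g_L\|_\infty\lesssim L^{-\alpha},$$
where $g_L$ is a trigonometric polynomial with frequencies $|\xi|\le L$.

By (4) with $q=2$, the terms with $L>N^{1/(2\alpha+d)}$ together contribute $O(N^{d/(2\alpha+d)})$. Fix one of the $O(\log N)$ remaining values of $L$, and expand $1_P=\sum\beta_i\varphi_i$.

The constant term and the scales $n<8L$, multiplied by $g_L$, give only $O(L^d)=O(N^\rho)$ nonzero frame coefficients. The scales $n>CN^{1/d}$, multiplied by $g_L$, are orthogonal to $\varphi_1,\dots,\varphi_N$ if $C$ is large.

Fix one of the $O(\log N)$ scales in between, and put $\kappa=1+L/B$. Split its indices according to whether $NL^{-2\alpha}\beta_i^2\ge\kappa^d$. For those that satisfy this, use Lemma 6 and (4) with $q=2\epsilon$. For the others, use (4) with $q=2$ and the Bessel bound of the frame. This gives
$$S_N\Big(T\Big(g_L\sum_{\text{scale }n}\beta_i\varphi_i\Big)\Big)\lesssim N^\epsilon\sum_{\text{scale }n}\min(\kappa^d,\ NL^{-2\alpha}\beta_i^2).$$

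If $L\le B$, the last sum is $O(N^{\rho_d+\epsilon})$ by (15). If $L>B$, use $\min(X,Y)\le X^{1-\rho}Y^\rho$ and (16). The sum is then
$$\lesssim(L/B)^{d(1-\rho)}N^\rho L^{-2\alpha\rho}B^{d(1-\rho)}=N^\rho L^{d-\rho(2\alpha+d)}\le N^\rho.$$
Adding the $O(\log^2N)$ parts costs only a power of $\log N$, and $\epsilon$ is arbitrary. □

### 6.2 Piecewise smooth functions

The remaining lower bound is the classical hypercube argument [4, 10], adapted to the first $N$ coefficients.

**Lemma 10** *In every admissible basis, some $g\in C^\alpha$ has $\rho(g)\ge d/(2\alpha+d)$.*

**Proof:** Suppose not. By Baire's theorem, one of the closed sets $\{g:S_N(g)\le AN^\rho\text{ for all }N\}$ with $\rho<d/(2\alpha+d)$ has an interior point. Taking differences, we get $S_N(g)\lesssim N^\rho$ uniformly on bounded subsets of $C^\alpha$.

Let $\zeta\in C_c^\infty((0,1)^d)$ have $L^2$ norm one. The functions $\zeta_u=n^{d/2}\zeta(n\,\cdot-u)$, $u\in\{0,\dots,n-1\}^d$, are orthonormal. With independent random signs, the functions $g=n^{-\alpha-d/2}\sum_u\pm\zeta_u$ are uniformly bounded in $C^\alpha$.

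Take $N\asymp n^{2\alpha+d}$. Then $\mathrm Ev_i^2\asymp p_i$, where $p_i=\sum_u\langle\zeta_u,\psi_i\rangle^2\le1$. Also $\mathrm Ev_i^4\le3(\mathrm Ev_i^2)^2$. The Paley–Zygmund inequality gives $\mathrm E\min(v_i^2,1)\gtrsim p_i$. By (3), for large $n$,
$$\mathrm ES_N(g)\gtrsim\sum_u\|P_N\zeta_u\|^2\gtrsim n^d\asymp N^{d/(2\alpha+d)}.$$
This is a contradiction. □

A piecewise polynomial is piecewise Lipschitz $\alpha$ for every $\alpha$, and the indicator of a simplex belongs to all these classes. Theorem 1 and Lemmas 1, 9 and 10 therefore prove (2):

**Theorem 3** *Let $d\ge2$ and $\alpha>0$, and consider model (1). In the admissible basis $\Psi_d$, which does not depend on $\alpha$, every nonzero signal that is piecewise Lipschitz $\alpha$ on polytopes satisfies*
$$\liminf_{N\to\infty}\frac{\lambda_N^*}{\sqrt{2\log N}\,\sigma}\ \ge\ \sqrt{\min\Big\{c_d,\ \frac{2\alpha}{2\alpha+d}\Big\}}.$$
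*In every admissible basis, some such signal satisfies the reverse inequality. For piecewise polynomials on polytopes, both statements hold with right side $\sqrt{c_d}$.*

Smoothness of the pieces thus stops improving the constant at $\alpha_d=dc_d/(2-2c_d)$. Table 1 lists the first values. The sequence $c_d$ is not monotone, since $c_6>c_5$.

| $d$ | $c_d$ | $a$ | $\alpha_d$ |
|---|---|---|---|
| 2 | 0.7808 | 0.4384 | 3.56 |
| 3 | 0.6667 | 0.5 | 3 |
| 4 | 0.6514 | 0.3944 | 3.74 |
| 5 | 0.6 | 0.5 | 3.75 |
| 6 | 0.6039 | 0.3765 | 4.57 |

Table 1: The best constant, the scaling exponent of $\Psi_d$, and the smoothness at which the constant saturates.

## 7 Conclusion

Among fixed admissible bases, the universal threshold can describe the minimum risk threshold of all piecewise polynomials only in dimension one. In higher dimensions, faces of complementary dimensions compete for the same basis functions. For pieces on polytopes, the best fraction of the universal threshold that can be guaranteed is $\sqrt{c_d}$. By Lemma 1, the best guaranteed risk on the $N$ observed coefficients is $N^{-c_d+o(1)}$.

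These statements concern exact projections. We make no claim for transforms of point samples; for the passage between the two models in the wavelet case, see [7]. The basis $\Psi_d$ serves to show that the bound is sharp, and we do not propose it as a practical transform.
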